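# Lending without recall: How much idle capacity can two loss systems share?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Erlang loss providers can always lower both of their blocking probabilities by pooling servers partially. We ask how much of one provider's idle capacity such an agreement can deliver to the other. The providers are large and of comparable size, and holding times are exponential. The borrower is saturated: its arrival rate exceeds, by a fixed factor, the largest rate at which its servers can be released. The lender has load $a$ and $a+\Delta$ servers, with $\sqrt a\ll\Delta=O(a)$.

The known product-form sharing models deliver only $O(1)$ Erlangs. If a borrowed server is kept until the call ends, the best state-dependent rule delivers an amount of order $\Delta(a/\Delta^2)^{(1-r/2)^+}$, where $r$ is the ratio of the borrower's service rate to the lender's. A positive fraction of the idle capacity can therefore be lent exactly when $r\ge2$. For $r>2$ and $\Delta=o(a)$, we find this fraction in closed form. With call repacking, the gain is of order $\Delta$ for every $r$, and is asymptotic to $\Delta$ when $\Delta=o(a)$.

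## 1 Introduction

Wireless operators, computing clusters and hospitals keep spare capacity so that they rarely have to refuse a request. Most of the time this capacity is idle, even when a neighbouring provider is turning away much of its demand. If no money changes hands, the neighbour can pay for its use only in kind, by carrying the owner's occasional overflow.

Nandigam, Jog, Manjunath, Nair and Prabhu [1] showed that such an exchange is always possible between two Erlang-B providers. Their probabilistic and bounded overflow models both contain configurations that lower both blocking probabilities. They describe the Pareto frontier within each model, and give approximations for critically loaded providers. Mete et al. [2] carry this approach over to redundancy systems. The models of [1] are reversible and assume call repacking, so a borrowed server is returned as soon as the borrower has a free server of its own.

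Related work mostly allows payments or has a single objective. Cost allocation in pooled loss systems is studied in [3], and paid access to another provider's servers in [4, 5]. Hunt and Laws [6] construct asymptotically optimal trunk reservation policies for a revenue-maximizing link. Jonckheere and Leskelä [7] give stochastic bounds for two-layer overflow systems. To our knowledge, the largest gain compatible with mutual benefit has not been determined, with or without repacking.

To see why its size is in question, let providers $P_1$ and $P_2$ have 1000 servers each, with loads of 1500 and 900 Erlangs. Then $P_1$ loses a third of its calls. Meanwhile $P_2$ has about 100 idle servers and a blocking probability near $6\times10^{-5}$, which full pooling would raise above $1/6$. Theorem 1 below shows that every mutually beneficial configuration of [1] lets $P_1$ carry *less than two* additional Erlangs.

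We show that, in large systems, much more is possible if the lender suspends lending whenever its own traffic is somewhat above average. We also prove matching upper bounds over all state-dependent rules. For example, take a saturated borrower, a lender of comparable size $N$ at a fixed utilization below one, and exponential holding times with rates $\mu_1$ and $\mu_2$. The best mutually beneficial gain is then as follows.

| Class of sharing rules | Additional Erlangs for the borrower |
|---|---|
| Product-form rules, including those of [1] | $O(1)$ |
| All rules without repacking | $\Theta\big(N^{\min\{1,\ \mu_1/(2\mu_2)\}}\big)$ |
| All rules with repacking | $\Theta(N)$ |

Section 2 gives the model and treats product-form rules. Section 3 contains the main result, on sharing without repacking. Section 4 treats repacking, and Section 5 lists what remains open. Two longer arguments are in the appendices.

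## 2 Model and Preliminaries

Provider $P_i$ has $N_i$ servers. Its calls form a Poisson process of rate $\lambda_i$ and have independent exponential holding times of rate $\mu_i$. Its load is $a_i=\lambda_i/\mu_i$, and its standalone blocking probability is the Erlang-B value $E(N_i,a_i)$. Let $n_i$ be the number of its calls in progress.

### 2.1 Sharing rules

**Without repacking**, a call takes a free server of its own provider if there is one. Otherwise it overflows. If the other provider has a free server, that server is lent with a probability that may depend arbitrarily on the state. The state consists of the numbers of calls of each provider on each set of servers. An admitted call keeps its server until it ends.

**With repacking**, the state is $(n_1,n_2)$, as in [1]. A call of $P_i$ is blocked if $n_1+n_2=N_1+N_2$. Otherwise it is admitted if $n_i<N_i$, and is admitted with an arbitrary state-dependent probability if $n_i\ge N_i$.

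Each rule defines a finite Markov chain in which the empty state is reachable from every state. We write $Q$ for its generator, and $\mathbb P,\mathbb E$ for its unique stationary law. The blocking probabilities $B_i$ satisfy $\mathbb E n_i=a_i(1-B_i)$.

**Definition 1.** As in [1], a rule is *QoS-stable* if $B_i<E(N_i,a_i)$ for $i=1,2$. Its *gain* is the additional load carried for $P_1$,
$$G=a_1\big(E(N_1,a_1)-B_1\big).$$
The suprema of $G$ over QoS-stable rules without and with repacking are denoted by $G^{(nr)}$ and $G^{(rp)}$.

### 2.2 Scaling regime

Choose the time unit so that $\mu_2=1$, and write
$$r=\mu_1,\quad N=N_2,\quad a=a_2,\quad \Delta=N-a,\quad \beta=\frac{\Delta}{\sqrt a},\quad \theta=\frac\Delta a .$$
Thus $\Delta\theta=\beta^2$. We let $a\to\infty$ with $r>0$ and $\delta\in(0,1)$ fixed, under two assumptions.

- **(A1)** $P_1$ is saturated and of comparable size: $\lambda_1\ge(1+\delta)\max(1,r)N_1$, $\ N_1\ge\delta a$, and $\lambda_1\le a/\delta$.
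- **(A2)** $P_2$ has idle capacity: $\beta\to\infty$ and $\theta\le1/\delta$.

The first inequality in (A1) implies $a_1\ge(1+\delta)N_1$, and is equivalent to it when $r\ge1$.

The letters $c,C$ denote positive constants that depend only on fixed parameters, and may change from line to line. Estimates are asserted for all large $a$. We write $f\asymp g$ if $cg\le f\le Cg$.

Let $\Pi$ be Poisson with mean $a$. Put $\pi_x=\mathbb P(\Pi=x)$ and $E_x=E(x,a)=\pi_x/\mathbb P(\Pi\le x)$. By Stirling's formula, for integers $a\le x\le N$,
$$\pi_x\asymp a^{-1/2}e^{-a h((x-a)/a)},\qquad h(u)=(1+u)\log(1+u)-u. \tag{1}$$
Here $cu^2\le h(u)\le u^2/2$ on $[0,1/\delta]$, and $h(u)\sim u^2/2$ as $u\to0$. Consequently,
$$\pi_N\le E_N=(1+o(1))\pi_N,\qquad a\pi_N\le C\sqrt a\,e^{-c\beta^2}=o(\Delta\beta^{-2}). \tag{2}$$

### 2.3 Balance relations

The total transition rate out of any state is at most $Ca$. Let $S,S'$ be disjoint sets of states, and suppose that every state of $S$ jumps into $S'$ at rate at least $ca$. Balancing the flows into and out of $S'$ gives
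$$\mathbb P(S')\ge c\,\mathbb P(S). \tag{3}$$

**Lemma 1.** *Let $X$ be a bounded nonnegative integer random variable and $S$ an event with $a\,\mathbb P(X=x,S^c)=(x+1)\mathbb P(X=x+1)$ for all $x$. Then the weights $w_m=\mathbb P(X=m,S)/E_m$ sum to one, and*
$$\mathbb P(X=x)=\sum_m w_m\,\mathbb P(\Pi=x\mid\Pi\le m).$$

*Proof.* Dividing the hypothesis by $a\pi_x=(x+1)\pi_{x+1}$ gives
$$\frac{\mathbb P(X=x)}{\pi_x}-\frac{\mathbb P(X=x+1)}{\pi_{x+1}}=\frac{w_x}{\mathbb P(\Pi\le x)}.$$
Telescoping gives the formula, and summing it over $x$ gives $\sum_m w_m=1$. ∎

Let $\mathcal B$ be the event that a call of $P_1$ arriving now would be blocked.

**Lemma 2.** *Under (A1), every rule satisfies*
$$\mathbb E n_1-N_1\le G\le \mathbb E n_1-N_1+1/\delta. \tag{4}$$
*If $n_1\le N_1+k$ almost surely, for an integer $0\le k\le\delta N_1/2$, then*
$$G\ge k-C-C\,\mathbb E[N_1+k-n_1;\mathcal B], \tag{5}$$
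*where $C$ depends only on $\delta$.*

*Proof.* Put $M=N_1+k$. Multiply the balance relation $a_1\mathbb P(n_1=m,\mathcal B^c)=(m+1)\mathbb P(n_1=m+1)$ by $M-m$ and sum. The right side is $\mathbb E[n_1(M-n_1+1)]\le M\,\mathbb E[M-n_1]+M$. Hence
$$(a_1-M)\,\mathbb E[M-n_1]\le M+a_1\mathbb E[M-n_1;\mathcal B].$$
For the standalone system, with $k=0$, the last term vanishes. Its carried load therefore lies in $[N_1-1/\delta,N_1]$, which proves (4). Since $a_1-M\ge ca_1$, (5) follows. ∎

A QoS-stable rule has $\mathbb E n_2>a-aE_N$, and always $n_1+n_2\le N_1+N$. By (2) and (4),
$$G^{(nr)},\ G^{(rp)}\le(1+o(1))\Delta. \tag{6}$$

### 2.4 Product-form rules

Call a rule with repacking *product-form* if its stationary law is proportional to $\Phi(n_1,n_2)\,a_1^{n_1}a_2^{n_2}/(n_1!\,n_2!)$, with $\Phi$ nonincreasing in each argument. Both models of [1] are of this kind.

**Theorem 1.** *For any loads and numbers of servers, a QoS-stable product-form rule has $\mathbb E n_1<N_1$. If $a_1\ge(1+\delta)N_1$, its gain is less than $1/\delta$.*

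*Proof.* The function $g(m)=a(1-E_m)$ is increasing and concave on the nonnegative integers [8]. Extend it by linear interpolation. Given $n_1$, the law of $n_2$ has a nonincreasing density with respect to the Poisson law truncated at $N_1+N-n_1$. Its mean is therefore at most $g(N_1+N-n_1)$. By stability and Jensen's inequality,
$$g(N)<\mathbb E n_2\le g(N_1+N-\mathbb E n_1).$$
Thus $\mathbb E n_1<N_1$. Now apply (4), whose proof used only $a_1\ge(1+\delta)N_1$. ∎

Under these rules, the borrower never carries more traffic than its own servers could hold.

## 3 Sharing Without Repacking

For $r>2$, define
$$\varphi(r)=\min_{0<p\le1}\frac{1-\sqrt{1-p^2}}{p^r}=\frac{(r-1)^{r-1}}{r^{r/2}(r-2)^{r/2-1}}. \tag{7}$$
Differentiation shows that the minimum is attained where $\sqrt{1-p^2}=1/(r-1)$. The function $\varphi$ increases from $1/2$ to $1$ on $(2,\infty)$. For example, $\varphi(4)=27/32$.

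**Theorem 2.** *Assume (A1) and (A2), and let $s=\min(r,2)$.*

1. $G^{(nr)}\asymp\Delta\beta^{s-2}=\sqrt a\,\beta^{s-1}$.
2. *If $r>2$ and $\Delta=o(a)$, then $G^{(nr)}/\Delta\to\varphi(r)$.*

When $\Delta=o(a)$, the lendable fraction of the idle capacity thus jumps from zero to more than one half as $r$ passes 2. With equal holding times, the gain is of order $\sqrt a$ however many servers are idle. When $r<1$, its order *decreases* as the idle capacity grows, because the lender has a smaller blocking probability to protect.

Here is a heuristic explanation. Suppose that $y$ servers are on loan when the lender's traffic is at its mean, and that lending then stops. After time $t$, about $ye^{-rt}$ loans remain, and the lender's traffic has variance $a(1-e^{-2t})$. Keeping a margin of $\beta$ standard deviations requires
$$\Delta-ye^{-rt}\ge\Delta\sqrt{1-e^{-2t}}.$$
For $r>2$ this gives (7). For $r<2$ the requirement tightens with $t$ until $e^{-t}\approx1/\beta$, after which the initial state has little effect on the chance of filling up. This gives $y\asymp\Delta\beta^{r-2}$.

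### 3.1 Reduction to the lender's servers

Let $X$ and $Y$ be the numbers of calls of $P_2$ and $P_1$, respectively, on the servers of $P_2$. Let $I$ be the number of idle servers of $P_1$. Put
$$\mathcal F=\{X+Y=N\},\qquad F=\mathbb P(\mathcal F).$$
Lemma 1 applies to $(X,\mathcal F)$. In particular, $X$ is stochastically smaller than $\Pi$.

**Definition 2.** Let $L=a+\omega\sqrt a$ with $\omega>0$, and let $k$ be a positive integer with $L+k\le N$. Under the *gated rule*, $P_1$ always lends a free server, and $P_2$ lends exactly when $Y<k$ and $X\le L$.

The theorem rests on three lemmas, all under (A1) and (A2). The first says that access to the borrower's servers is worth a constant factor to the lender, and no more. It is proved in Appendix A.

**Lemma 3.** *Every rule has $B_2\ge cF$. There is a constant $\kappa<1$ such that $B_2\le\kappa F$ whenever $P_1$ always lends.*

**Lemma 4.** *Fix $K>1$. The following hold uniformly over rules with $F\le K\pi_N$.*

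1. *If $r<2$, then $\mathbb EY\le C\Delta\beta^{r-2}$.*
2. *If $r>2$ and $\theta\to0$, then $\mathbb EY\le(\varphi(r)+o(1))\Delta$.*

**Lemma 5.** *Fix $K>1$ and $\omega>0$. The gated rule has $F\le K\pi_N$ in each of the following cases.*

1. *$k=\lfloor\varepsilon\Delta\beta^{s-2}\rfloor$, where $\varepsilon>0$ is any sufficiently small constant.*
2. *$r>2$, $\theta\to0$ and $k=\lfloor\eta\Delta\rfloor$, where $0<\eta<\varphi(r)$ is fixed.*

*Proof of Theorem 2.* By Lemma 3 and (2), every QoS-stable rule has $F\le C\pi_N$. Since $n_1\le N_1+Y$, (4) gives $G\le\mathbb EY+1/\delta$. Also $\Delta\beta^{s-2}=\beta^s/\theta\to\infty$. The upper bounds now follow from Lemma 4 and (6).

For the lower bounds, use the rules of Lemma 5 with $1<K<1/\kappa$. Then $B_2\le\kappa K\pi_N<E_N$. We have $k\le\delta N_1/2$ in both cases, after decreasing $\varepsilon$ if necessary.

Let $D$ be the number of calls of $P_2$ on the servers of $P_1$. By Little's law, $\mathbb ED\le aF$. On $\mathcal B$ we have $I=0$, so $N_1+k-n_1=k-Y+D$. On $\mathcal B$ we also have $Y=k$ or $X>L$. Chebyshev's inequality gives
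$$\mathbb E[N_1+k-n_1;\mathcal B]\le k/\omega^2+aF .$$
By (2) and (5), $G\ge(1-C/\omega^2-o(1))k$, with $C$ independent of $\omega$. For large $\omega$ the gain is positive, so the rule is QoS-stable. This proves Statement 1. For Statement 2, let $a\to\infty$, and then $\omega\to\infty$ and $\eta\uparrow\varphi(r)$. ∎

### 3.2 Upper bounds: proof of Lemma 4

Start an independent rate-one exponential timer whenever a call of $P_2$ overflows, whether or not it is carried. Let $O$ count the running timers, and consider the enlarged chain in stationarity. Then $\mathbb EO=aF$.

The process $Z=X+O$ increases at rate $a$ and decreases at rate $Z$, whatever the rest of the state. It is therefore a stationary $M/M/\infty$ queue. Since $Y\le\Delta+(a-Z)+O$, every event $S$ satisfies
$$\mathbb E[Y;S]\le\Delta\,\mathbb P(S)+\sqrt{a\,\mathbb P(S)}+aF. \tag{8}$$

We first show that high demand and many outstanding loans can rarely coincide. Let $x$ be an integer with $a<x\le N$. Since $X\le Z$, Lemma 1 gives
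$$\mathbb P(X<x\le Z)=\mathbb P(\Pi\ge x)-\mathbb P(X\ge x)\le\sum_m w_m\,\mathbb P(\Pi>m'),$$
where $m'=\max(m,x-1)$. Comparison with a geometric series gives $\mathbb P(\Pi>m')\le\pi_{m'}\,a/(x-a)$. Moreover $\pi_{m'}\le E_{m'}\le E_m$ and $\sum_m w_mE_m=F$. Hence
$$\mathbb P(Z\ge x,\ Y>N-x)\le\frac{aF}{x-a}. \tag{9}$$

Given the state at time 0, the number of the $Y_0$ current loans still outstanding at time $t$ is $\mathrm{Bin}(Y_0,e^{-rt})$, independently of $Z_t$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [9]. So, for every integer $1\le j\le\min(ye^{-rt},\Delta)$, (9) yields
$$\mathbb P(Y_0\ge y,\ Z_t\ge x)\le\frac{2aK\pi_N}{x-a},\qquad x=N+1-j. \tag{10}$$

**Statement 1.** Take $y>0$ with $q:=\mathbb P(Y\ge y)\ge\beta^{-2}$. Choose $t$ so that
$$p:=e^{-t}=\frac{\sqrt q}{5\beta}\le\frac q5 .$$
Let $f(z)=\mathbb P(Y_0\ge y\mid Z_0=z)$, so that $\mathbb Ef(\Pi)=q$ and $\mathbb Ef(\Pi)^2\le q$.

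Fix an integer $n\in[a,N]$. Since $Z$ is reversible, the law of $Z_0$ given $Z_t=n$ is that of an independent sum $\mathrm{Bin}(n,p)+\mathrm{Poi}(a(1-p))$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ [10]. So this law is within $p$ of $\mathrm{Poi}(a+(n-a)p)$. The $\chi^2$ divergence of the latter from $\mathrm{Poi}(a)$ is
$$e^{(n-a)^2p^2/a}-1\le e^{q/25}-1\le q/24 .$$
The Markov property and the Cauchy–Schwarz inequality now give
$$\mathbb P(Y_0\ge y\mid Z_t=n)=\mathbb E[f(Z_0)\mid Z_t=n]\ge q-\frac q5-\frac q{\sqrt{24}}\ge\frac q2. \tag{11}$$

Let $1\le j\le\min(yp^r,\Delta/2)$ and $x=N+1-j$. Since $\pi_{n-1}/\pi_n\ge x/a$ for $n\ge x$,
$$\sum_{n=x}^N\pi_n\ge\pi_N\,\frac{a}{x-a}\big((x/a)^j-1\big).$$
Together with (10) and (11), this gives
$$(1+\theta/2)^j\le(x/a)^j\le1+4K/q .$$

Let $J$ be the least integer with $(1+\theta/2)^J>1+4K/q$. Then $J\le C\theta^{-1}\log(2/q)$. This is at most $\Delta/2$, because $q\ge\beta^{-2}$ and $\Delta=\beta^2/\theta$. It follows that $yp^r<J$, and so
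$$y\le C\Delta\beta^{r-2}\,q^{-r/2}\log(2/q). \tag{12}$$

Write $\mathbb EY=\int_0^1y(u)\,du$, where $y(u)=\max\{y:\mathbb P(Y\ge y)\ge u\}$. The function $u^{-r/2}\log(2/u)$ is decreasing, and it is integrable because $r<2$. By (12), the range $u\ge\beta^{-2}$ therefore contributes at most $C\Delta\beta^{r-2}$.

The remaining range contributes $\mathbb E[Y;S]$ for an event $S$ of probability $\beta^{-2}$, with ties broken at random. By (8) and (2), this is at most $(2+o(1))\Delta\beta^{-2}$. Statement 1 follows.

**Statement 2.** Fix $\eta>\varphi(r)$, and let $p=e^{-t}\in(0,1)$ be the minimizer in (7). Choose constants $\xi,\varepsilon>0$ with
$$\xi<\min(1,\eta p^r),\qquad 1-\xi+\varepsilon<\sqrt{1-p^2}.$$
Apply (10) with $y=\eta\Delta$ and $j=\lfloor\xi\Delta\rfloor$. By (1), its right side is at most $e^{-(1+o(1))\beta^2/2}$.

Given $Z_0\ge a-\varepsilon\Delta$, the variable $Z_t$ stochastically dominates the independent sum
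$$T=\mathrm{Bin}(\lceil a-\varepsilon\Delta\rceil,p)+\mathrm{Poi}(a(1-p)).$$
We have $\mathbb ET\ge a-\varepsilon\Delta$. Since $\theta\to0$, for every real $\tau$,
$$\beta^{-2}\log\mathbb E e^{\theta\tau(T-\mathbb ET)}\to\tau^2(1-p^2)/2 .$$
By the Gärtner–Ellis theorem [11, Theorem 2.3.6], $(T-\mathbb ET)/\Delta$ satisfies a large deviation principle with speed $\beta^2$ and rate function $u^2/(2(1-p^2))$. Hence
$$\mathbb P(T\ge x)\ge\exp\Big(-(1+o(1))\,\frac{\beta^2}2\,\frac{(1-\xi+\varepsilon)^2}{1-p^2}\Big).$$
The last fraction is less than one. So (10) forces $\mathbb P(Y\ge\eta\Delta,\ Z\ge a-\varepsilon\Delta)\to0$. By Chebyshev's inequality for $Z$, it follows that $\mathbb P(Y\ge\eta\Delta)\to0$. Now (8) gives $\mathbb EY\le(\eta+o(1))\Delta$. Let $\eta\downarrow\varphi(r)$. ∎

### 3.3 The gated rule: proof of Lemma 5

We use the functions $e^{-az}(1+z)^x$ that underlie the exponential martingales of the $M/M/\infty$ queue. Integrating them over $z$ is a classical device [12, Chapter 6]. We attach a factor that accounts for the loans.

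Let $U(z,y)\ge1$ be defined for $0\le z\le z_0$ and $y\in\{0,\dots,k\}$. Suppose that it is nondecreasing in $y$, continuous in $z$, and continuously differentiable for $z>0$. Suppose also that $U(0,y)=U(z,0)=1$ and
$$z\,\partial_zU(z,y)\le ry\,\big(U(z,y)-U(z,y-1)\big),\qquad 1\le y\le k. \tag{13}$$
Put $f_z=e^{-az}(1+z)^XU(z,Y)$. Let $\nu$ be the rate at which $P_2$ makes loans in the current state. Direct calculation and (13) give
$$Qf_z\le-z\,\partial_zf_z-az\,\mathbf 1_{\mathcal F}f_z+\nu\,e^{-az}(1+z)^X\big(U(z,Y+1)-U(z,Y)\big),$$
where the last term is absent if $\nu=0$.

We have $\mathbb E\,Qf_z=0$ and $\mathbb E\nu=r\,\mathbb EY\le rk$. Also, $\nu>0$ only when $X\le L$ and $Y<k$. Take expectations, divide by $z$, and integrate over $(0,z_0)$. Since $f_0=1$ and $f_{z_0}\ge0$, we obtain
$$F\min_{0\le y\le k}W(y)\le1+r\Psi, \tag{14}$$
where
$$W(y)=\int_0^{z_0}ae^{-az}(1+z)^{N-y}U(z,y)\,dz,$$
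$$\Psi=k\int_0^{z_0}e^{-az}(1+z)^L\max_{y<k}\big(U(z,y+1)-U(z,y)\big)\frac{dz}z .$$

Two estimates will be needed. Let $\Gamma$ be gamma distributed with mean and variance $N+1$. Substituting $t=a(1+z)$ and using Chebyshev's inequality,
$$\int_{\theta/2}^{2\theta}ae^{-az}(1+z)^Ndz=\frac{\mathbb P(a+\Delta/2\le\Gamma\le a+2\Delta)}{\pi_N}=\frac{1-o(1)}{\pi_N}. \tag{15}$$
Next, $z-\log(1+z)\ge z^2/(2(1+z))$. Hence, with $u=\sqrt a\,z$ and $z\le z_0$,
$$e^{-az}(1+z)^L\le\exp\Big(\omega u-\frac{u^2}{2(1+z_0)}\Big). \tag{16}$$

**Case 1.** Take
$$z_0=2\theta,\qquad g(z)=2\theta(z/\theta)^s,\qquad U(z,y)=(1+g(z))^y .$$
Then $z\,\partial_zU=sy\,(U(z,y)-U(z,y-1))$, so (13) holds. Since $|s-1|\le1$, we have $g(z)\ge z$ on $[\theta/2,2\theta]$. By (15), $W(y)\ge(1-o(1))/\pi_N$ uniformly in $y$.

The increments of $U$ in $y$ are at most $ge^{kg}$, and $kg(z)\le2\varepsilon u^s$. By (16),
$$\Psi\le2\varepsilon\int_0^\infty u^{s-1}\exp\Big(\omega u-\frac{u^2}{2+4/\delta}+2\varepsilon u^s\Big)du .$$
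This bound does not depend on $a$. It tends to zero with $\varepsilon$, because $0<s\le2$. For small $\varepsilon$ we thus have $1+r\Psi\le(1+K)/2$, and (14) gives $F\le K\pi_N$.

**Case 2** needs a finer choice of $U$, which is given in Appendix B. ∎

## 4 Sharing With Repacking

With repacking, the end of *any* call of the borrower returns a loan. Loans can then be recalled quickly, and the transition at $r=2$ disappears.

**Theorem 3.** *Under (A1) and (A2), $G^{(rp)}\asymp\Delta$ for every $r>0$. If also $\Delta=o(a)$, then $G^{(rp)}/\Delta\to1$.*

*Proof.* The upper bound is (6). For the lower bound, let $L=a+\omega\sqrt a$ and $k=\lfloor\eta\Delta\rfloor$. In general $\eta>0$ is a small constant, and if $\theta\to0$ it may be any constant in $(0,1)$. In either case $k\le\min(\delta,r)N_1/2$, and
$$\ell:=\lfloor L\rfloor+k=a+(\eta+o(1))\Delta<N .$$
Admit a call of $P_2$ whenever a server is free. Admit a call of $P_1$ that finds $n_1\ge N_1$ exactly when $n_1<N_1+k$ and $n_2\le L$.

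We first show that the system is very rarely full while $P_1$ is borrowing. Let $q_m=\mathbb P(n_1>N_1,\ n_1+n_2=N_1+m)$. For $\ell<m\le N$, consider the set $\{n_1>N_1,\ n_1+n_2\ge N_1+m\}$. It can be entered only through an arrival of $P_2$, so the flow into it is $aq_{m-1}$. From each state counted by $q_m$, it is left at rate
$$rn_1+n_2\ge rN_1+m-k\ge(1+c_0)m,$$
where $c_0>0$ depends only on $r$ and $\delta$. Hence $q_m\le aq_{m-1}/((1+c_0)m)$. By (1),
$$\frac{q_N}{\pi_N}\le\frac{(1+c_0)^{-(N-\ell)}}{\pi_\ell}\le C\sqrt a\,\exp\Big(\Delta\Big[\frac{\eta^2\theta}2-(1-\eta)\log(1+c_0)+o(1)\Big]\Big)\le e^{-c\Delta}.$$

Let $b_0$ and $b_1$ be the probabilities that all servers are busy with $n_2=N$ and with $n_2>N$, respectively. Then $B_2=q_N+b_0+b_1$. The Erlang recursion gives
$$\frac1{E_{N+1}}=1+\frac{N+1}{aE_N}\ge\frac{1+\theta}{E_N}.$$
So Lemma 1, applied to $n_2$, gives $b_0+(1+\theta)b_1\le E_N$. Applying (3) along the path $(N_1,N)\to(N_1-1,N)\to(N_1-1,N+1)$ gives $b_1\ge cb_0$. Since $\theta\ge a^{-1/2}$ and $\Delta\ge\sqrt a$,
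$$B_2\le(1-c\theta+e^{-c\Delta})E_N<E_N .$$

On $\mathcal B$, one of three things holds: all servers are busy; $n_1=N_1+k$; or $n_1\ge N_1$ and $n_2>L$. By Lemma 1, $n_2$ is stochastically smaller than $\Pi$. Hence
$$\mathbb E[N_1+k-n_1;\mathcal B]\le(N_1+k)B_2+k/\omega^2 .$$
By (2) and (5), $G\ge(1-C/\omega^2-o(1))\eta\Delta$. For large $\omega$ the rule is therefore QoS-stable, with gain of order $\Delta$. When $\theta\to0$, let $a\to\infty$, and then $\omega\to\infty$ and $\eta\uparrow1$. ∎

## 5 Discussion

Product form and repacking are often adopted for tractability. Between a saturated provider and a lightly loaded one, each can change the order of the attainable gain. Product form limits it to a constant. Repacking raises it by a factor of order $\beta^{2-r}$ when $r<2$. With or without repacking, a cap on loans together with a gate on the lender's own traffic attains the optimal order.

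### Future Work

Theorem 2 gives only the order of the gain when $r\le2$ or $\Delta\asymp a$. The constants in these cases remain open.

When $r<1$, (A1) is stronger than the overload condition $a_1\ge(1+\delta)N_1$. The extra strength is used only for the inequality $B_2\ge cF$. So for a borrower that is merely overloaded, with $r<1$, the lower bound of Theorem 2 holds, but we have not proved the matching upper bound.

Finally, Theorems 2 and 3 assume exponential holding times. We expect that, in general, the tail of the borrower's holding time must be compared with the part of the lender's future traffic that can be predicted from its present state.

## References

1. A. Nandigam, S. Jog, D. Manjunath, J. Nair and B. J. Prabhu. Sharing within limits: Partial resource pooling in loss systems. arXiv:1808.06175, 2018.
2. A. Mete, D. Manjunath, J. Nair and B. Prabhu. Partial server pooling in redundancy systems. arXiv:1906.03587, 2019.
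3. F. Karsten, M. Slikker and G.-J. van Houtum. Analysis of resource pooling games via a new extension of the Erlang loss function. Working paper, Eindhoven University of Technology, 2011.
4. N. Ramesan, S. Nayak and R. Vaze. How much to share in resource pooling. *Proc. WiOpt*, 2020.
5. A. Al Daoud, M. Alanyali and D. Starobinski. Profit-robust policies for dynamic sharing of radio spectrum. *Proc. IEEE GLOBECOM*, 2011.
6. P. J. Hunt and C. N. Laws. Optimization via trunk reservation in single resource loss systems under heavy traffic. *Ann. Appl. Probab.* 7:1058–1079, 1997.
7. M. Jonckheere and L. Leskelä. Stochastic bounds for two-layer loss systems. arXiv:0708.1927, 2007.
8. E. J. Messerli. Proof of a convexity property of the Erlang B formula. *Bell Syst. Tech. J.* 51:951–953, 1972.
9. R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34:13–18, 1980.
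10. A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95:473–480, 1984.
11. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
12. P. Robert. *Stochastic Networks and Queues*. Springer, 2003.

## Appendix A: Proof of Lemma 3

We always have $B_2\ge\mathbb P(\mathcal F,I=0)$, with equality if $P_1$ always lends. When $I=0$, the servers of $P_1$ are released at rate at least $\min(1,r)N_1$. So (3) gives $\mathbb P(\mathcal F,I=1)\ge c\,\mathbb P(\mathcal F,I=0)$, which proves the second claim.

For the first claim, we must show that no rule can time the lender's overflows to coincide with many idle servers at $P_1$. Put
$$m=\max(1,r)N_1,\qquad b=\sqrt{1+\delta},\qquad \gamma=m(b-1)^2,\qquad \psi=b^I-\frac b{b-1}.$$
The count $I$ increases at rate at most $m$. When positive, it decreases at rate at least $\lambda_1\ge b^2m$. Thus $Qb^I\le-\gamma b^I$ for $I\ge1$, and $Qb^I\le m(b-1)$ for $I=0$. In both cases,
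$$Q\psi\le-\gamma\psi .$$

Now run the servers of $P_2$ from $(X,Y)=(x,y)$ with no further loans, and define
$$V(x,y)=\int_0^\infty e^{-\gamma t}\,\mathbb P_{x,y}(X_t+Y_t=N)\,dt .$$
Taking Laplace transforms in $\frac{d}{dt}\mathbb E_{x,y}X_t=a\,\mathbb P_{x,y}(X_t+Y_t<N)-\mathbb E_{x,y}X_t$ gives
$$aV(x,y)=x+a/\gamma-(1+\gamma)\int_0^\infty e^{-\gamma t}\,\mathbb E_{x,y}X_t\,dt .$$
Copies $(X,Y)$ and $(X',Y')$ started from $(x,y)$ and $(x,y+1)$ can be coupled so that $Y'_t\ge Y_t$ and $X'_t\le X_t$ for all $t$. Indeed, when $X'=X$ their departures can be matched, and any arrival accepted by the primed copy is accepted by the other. Hence $V(x,y+1)\ge V(x,y)$.

Return to the actual rule, and let $\nu$ be its rate of loans by $P_2$. The resolvent equation for $V$ gives
$$QV=\gamma V-\mathbf 1_{\mathcal F}+\nu\,\big(V(X,Y+1)-V(X,Y)\big).$$
No transition changes both $I$ and $(X,Y)$. Moreover, $\nu>0$ only when $I=0$, and there $\psi<0$. Therefore
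$$Q(\psi V)=V\,Q\psi+\psi\,QV\le-\psi\,\mathbf 1_{\mathcal F}.$$
Taking stationary expectations gives $\mathbb E[b^I;\mathcal F]\le Fb/(b-1)$.

By Markov's inequality, $\mathbb P(\mathcal F,I\le M)\ge F/2$ for a constant $M$. Applying (3) to arrivals of $P_1$ gives $\mathbb P(\mathcal F,I=i-1)\ge c\,\mathbb P(\mathcal F,I=i)$ for $i\ge1$. Iterating at most $M$ times yields $\mathbb P(\mathcal F,I=0)\ge cF$. ∎

## Appendix B: Proof of Lemma 5, Case 2

**Choice of $U$.** Since $\eta<\varphi(r)$, putting $v=p^r$ in (7) gives $1-(1-\eta v)^2<v^{2/r}$ for $0<v\le1$. The ratio $(1-(1-\eta v)^2)/v^\alpha$, taken to be zero at $v=0$, is jointly continuous for $v\in[0,1]$ and $\alpha\in[2/r,1)$. So there are $\alpha\in(2/r,1)$ and $\varepsilon\in(0,1/4)$ with
$$1-(1-\eta v)^2<(1-2\varepsilon)v^\alpha,\qquad0<v\le1. \tag{17}$$

Put $R=2/(1-\eta)$ and $z_0=R\theta$. Choose $\sigma>0$ with $2+\sigma<\alpha r$ and $(1-\varepsilon)(2R)^{-\sigma}\ge1-2\varepsilon$. For $z=\theta\tau$ with $0\le\tau\le R$, define
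$$\zeta(v)=\min(8v,v^\alpha),\qquad A=(1-\varepsilon)\frac{\beta^2\tau^2}2\Big(\frac\tau R\Big)^\sigma,\qquad U(z,y)=e^{A\zeta(y/k)} .$$

**Condition (13).** The function $\zeta$ is increasing, concave and 8-Lipschitz. Its left derivative satisfies $v\zeta'(v)\ge\alpha\zeta(v)$. Hence $d=\log U(z,y)-\log U(z,y-1)$ satisfies
$$\frac{\alpha\log U(z,y)}y\le d\le\frac{8A}k=O(\theta).$$
The right side of (13) is $ryU(1-e^{-d})\ge(1-O(\theta))\,\alpha r\,U\log U$. The left side is $(2+\sigma)U\log U$. So (13) holds for large $a$.

**The bound on $\Psi$.** The increments of $U$ in $y$ are at most $8Ae^A/k$. With $u=\sqrt a\,z=\beta\tau$, we have $A\le(1-\varepsilon)u^2/2$. Since $z_0\to0$, (16) gives
$$\Psi\le4(R\beta)^{-\sigma}\int_0^\infty u^{1+\sigma}e^{\omega u-\varepsilon u^2/4}\,du\to0 .$$

**The bound on $W$.** For $1/2\le\tau\le R$ we have $A\ge(1-2\varepsilon)\beta^2\tau^2/2$. Put $v=y/k$ and $v_0=8^{-1/(1-\alpha)}$.

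If $v\le v_0$, then $\zeta(v)=8v$. For $1/2\le\tau\le2$,
$$\log U\ge2\beta^2\tau^2v\ge\beta^2\tau v\ge zy .$$
Thus $U\ge(1+z)^y$ on this range, and (15) gives $W(y)\ge(1-o(1))/\pi_N$.

If $v\ge v_0$, then $\zeta(v)=v^\alpha$. Using $\log(1+z)\ge z-z^2/2$, for $1/2\le\tau\le R$ we obtain
$$\frac1{\beta^2}\log\big(e^{-az}(1+z)^{N-y}U\big)\ge(1-\eta v)\tau-\big(1-(1-2\varepsilon)v^\alpha\big)\frac{\tau^2}2-O(\theta).$$
At $\tau=1/(1-\eta v)\in[1,R/2]$, the main term exceeds $1/2$, by (17). By compactness, the right side exceeds $1/2+c$ on an interval of values of $\tau$ of length at least $c$, uniformly in $v\in[v_0,1]$. Therefore
$$W(y)\ge c\,a\theta\,e^{(1/2+c)\beta^2}\ge1/\pi_N,$$
because $a\theta=\beta\sqrt a$ and, by (1), $1/\pi_N\le C\sqrt a\,e^{\beta^2/2}$.

Substituting these bounds in (14) gives $F\le(1+o(1))\pi_N$. ∎
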